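# WHEN DOES TRUNCATION MAKE A COMPARISON GRAPH CONSISTENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankings of large language models (LLMs) are often built from repeated pairwise judgments. Truncation discards the comparisons on which the repetitions disagree, and its effect on consistency is measured by counting cyclic triangles. We ask at what cutoff the retained comparisons actually fit a ranking, and whether triangles detect this cutoff. We study $n$ models judged in $K$ rounds, each of which produces a ranking with Bradley–Terry pairwise probabilities. For every fixed supermajority cutoff below one, there is a range of $(\log n)/K$ in which no cyclic triangle survives, yet almost all models lie in one strongly connected component. The threshold for triangles is the same for informative and uninformative judges. For an uninformative judge, we also determine the thresholds for acyclicity and for the giant component. When $K\gg\log n$, the graph becomes acyclic at cutoff $\frac12+(1+o(1))\sqrt{(\log n)/(6K)}$, where $n^{5/3+o(1)}$ comparisons remain on average. We obtain the limit law in this window, whose constants are powers of the golden ratio. When $\log n\ll K\ll\log^2 n$, the last cycles to disappear have length exactly four.

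## 1 INTRODUCTION

LLM judges make it affordable to compare every pair of candidate models on a prompt, and to repeat each comparison many times. Their verdicts need not be transitive (Xu et al., 2025). Anonymous (2026) proposes retaining a comparison only if a fraction $\tau$ of its repetitions agree. That paper analyzes the resulting ranking error. It also observes that the fraction of incompatible triangles falls as $\tau$ rises, and takes this as evidence that the retained comparisons are more consistent.

Before truncation, there is a good reason to count triangles: a tournament with any directed cycle has a cyclic triangle. However, the proof shortens a cycle along a chord, and truncation deletes chords. A natural question is therefore how much truncation removes *all* cycles, and how inconsistent the graph can be once its cyclic triangles are gone.

We answer this question for a judge that is noisy but transitive within each repetition. With many models, cyclic triangles disappear first as the cutoff rises. At that stage almost any two models still lie on a common closed walk, and a chain of retained comparisons leads from the worst model to the best. Conversely, a graph with no cycles need not contain any information. Pure noise becomes acyclic at a cutoff that retains $n^{2/3+o(1)}$ comparisons per model on average.

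### 1.1 Our Contributions and Paper Organization

- **What triangles miss.** We find the threshold for cyclic triangles and show that it does not depend on the model scores, provided they fill an interval. A giant strongly connected component persists strictly beyond this threshold (Theorem 1(a),(b)).
- **Sharp thresholds.** For equal scores, we determine the thresholds for each cycle length, for acyclicity, and for the giant component (Theorem 1(c)).
- **The critical window.** For equal scores and any $K\gg\log n$, we derive the joint limit of the cycle counts and the limiting probability of acyclicity (Theorem 2 and Corollary 3).

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

### 1.2 Related Work

**Consistency of LLM judges.** Counting circular triads goes back to Kendall & Babington Smith (1940). Gupta & Kumar (2026) and Pokharel et al. (2026) use it to assess LLM judges, and Huang et al. (2026) select comparison graphs by their cycle counts. Brocai & Becker (2026) argue that such diagnostics are dominated by closely matched pairs and say little about ranking accuracy. Theorem 1(a) gives a sharp threshold in this spirit. Chawla et al. (2026) find that LLM preferences are often better described by a mixture of internally consistent orderings than by a single one.

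**Cycles in random elections.** With equal scores, our graph is the supermajority relation under impartial culture. For simple majority, Bell (1981) shows that a Hamiltonian cycle exists with high probability when voters and alternatives are numerous. Liu et al. (2025) study majority cycles under impartial culture and the Luce model. Berchenko & Liu (2026) determine the order of the probability that strong connectivity fails for a fixed odd number of voters.

The closest results on supermajorities are those of Balasko & Crès (1997) and Tovey (1997), who draw a population profile uniformly from the simplex. The former show that cycles are rare above a quota of about 53%. The latter shows that they are rare at every fixed quota above one half, because arcs themselves are rare. We work with finitely many rankings and locate the transition, which occurs while arcs are plentiful. We know of no earlier sharp threshold or limit law for this transition.

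**Tools.** The fractional-part map in equation 8 is classical in the study of Eulerian numbers (Tanny, 1973; Stanley, 1977). It gives a finite-sample counterpart of the decomposition of Gaussian margins into cycle and cut components, which Harrison-Trainor (2020) develops for a fixed number of candidates. We also use exponential tilting, truncated second moments, and Shearer's entropy argument (Chung et al., 1986).

## 2 METHODS: REPEATED RANKINGS, TRUNCATION, AND CYCLES

Fix one prompt and $n$ models with scores $\theta_1,\dots,\theta_n$. In round $k=1,\dots,K$, the judge gives response $i$ the value $V_{ik}=\theta_i+\xi_{ik}$, where the $\xi_{ik}$ are independent standard Gumbel variables. It prefers responses with larger values. The win counts are

$$N_{ij}=\sum_{k=1}^K\mathbf 1\{V_{ik}>V_{jk}\}\sim\mathrm{Binomial}\Big(K,\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}\Big).\tag{1}$$

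Thus each pair receives $K$ independent Bradley–Terry judgments, and each round is a Plackett–Luce ranking.

For a cutoff $\tau=h/K>1/2$ with $h$ an integer, the truncated graph $G_\tau$ has an arc $i\to j$ whenever $N_{ij}\ge h$. Some ranking agrees with every retained comparison exactly when $G_\tau$ is acyclic. Let $Z_L$ be the number of directed cycles of length $L\ge3$.

We call the scores *regular* if they lie in a fixed compact interval $J$ and, for every $a\in J$ and $\varepsilon>0$,

$$\#\{i:|\theta_i-a|\le\varepsilon\}=n^{1-o(1)}.$$

Equally spaced scores in any fixed interval are regular. So are equal scores, for which $J$ is a point and the judgments are pure noise.

For independent uniform variables $x_1,\dots,x_L$ on $[0,1)$, let $D_L=\sum_{i=1}^L\mathbf 1\{x_i>x_{i+1}\}$, where $x_{L+1}=x_1$. Define

$$\Lambda_L(t)=\frac1L\log\mathbb E e^{tD_L},\qquad \Lambda_\infty(t)=\log\frac{e^t-1}{t},\tag{2}$$

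$$I_L(\tau)=\sup_{t\ge0}\{t\tau-\Lambda_L(t)\}\quad(3\le L\le\infty),\qquad I_*(\tau)=\inf_{3\le L<\infty}I_L(\tau).\tag{3}$$

Here $I_\infty$ is the Cramér rate function of the uniform distribution. Every round opposes at least one arc of a cycle. Hence cycles of length $L$ are impossible when $\tau>1-1/L$, a classical observation, and $I_L(\tau)=\infty$ in that range.

## 3 THEORETICAL ANALYSIS: CYCLES ALONG THE TRUNCATION PATH

We first fix the cutoff. The transitions then occur when $K$ is proportional to $\log n$.

**Theorem 1 (Three distinct thresholds).** *Fix a rational $\tau\in(1/2,1)$. The infimum defining $I_*(\tau)$ is attained, and*

$$0<I_*(\tau)<I_\infty(\tau)<I_3(\tau).\tag{4}$$

*Let $n,K\to\infty$ with $\tau K$ an integer and $(\log n)/K\to\alpha\in(0,\infty)$. For regular scores, each of the following holds with probability tending to one.*

*(a) If $\alpha<I_3(\tau)$, then $Z_3=0$. For each fixed $L\ge3$, if $\alpha>I_L(\tau)$, then $Z_L>0$.*

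*(b) If $\alpha>I_\infty(\tau)$, then $G_\tau$ has a strongly connected component on $(1-o(1))n$ models, and any two prescribed models lie in it. Moreover, $G_\tau$ contains a transitive triangle.*

*(c) Suppose the scores are equal. If $\alpha<I_L(\tau)$, then $Z_L=0$. If $\alpha<I_*(\tau)$, then $G_\tau$ is acyclic. If $\alpha<I_\infty(\tau)$, then only $o(n)$ models lie on cycles.*

In the nonempty range $I_\infty(\tau)<\alpha<I_3(\tau)$, the fraction of incompatible triangles is well defined and equals zero. Nevertheless, almost every model reaches almost every other along retained arcs. For $\tau>2/3$ the absence of cyclic triangles is automatic, but the theorem gives the same separation at cutoffs arbitrarily close to $1/2$. Also, $I_3$ does not involve $J$. On this scale, the cutoff at which cyclic triangles vanish cannot distinguish an accurate judge from pure noise.

With more repetitions, the critical cutoff approaches $1/2$, and we can describe the transition exactly. Let $\varphi=(1+\sqrt5)/2$, and define

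$$c_n(\tau)=\frac{n\,e^{-KI_4(\tau)}}{(\tau-\frac12)\sqrt{24\pi K}}.\tag{5}$$

**Theorem 2 (The critical window).** *Let the scores be equal. Suppose that $n\to\infty$, $K/\log n\to\infty$, and $(\log n)^2/K\to\kappa\in[0,\infty]$. Choose cutoffs with $c_n(\tau)\to c\in(0,\infty)$. Then any fixed collection of the counts $Z_L$ converges in distribution to independent Poisson variables with means*

$$\mu_L=\frac{(c\,w_L)^L}{L(\varphi^L-\varphi^{-L})},\qquad w_3=e^{-\kappa},\quad w_4=1,\quad w_L=e^{-\kappa/5}\ \ (L\ge5).\tag{6}$$

*Moreover, $\mathbb P[G_\tau\text{ is acyclic}]\to\exp(-\sum_{L\ge3}\mu_L)$, with the convention $e^{-\infty}=0$. If $\kappa=\infty$, then with probability tending to one every cycle has length four.*

When $K\gg\log^2n$, expanding $1/(\varphi^L-\varphi^{-L})$ as a geometric series gives

$$\mathbb P[G_\tau\text{ is acyclic}]\longrightarrow e^{c+c^2/(2\sqrt5)}\prod_{j\ge0}\Big(1-\frac{c}{\varphi^{2j+1}}\Big)\quad\text{for }c<\varphi,\tag{7}$$

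and the limit is zero for $c\ge\varphi$. When $\log n\ll K\ll\log^2n$, the limit is instead $\exp(-c^4/(12\sqrt5))$.

**Corollary 3 (Consistency from pure noise).** *Let the scores be equal, let $n\to\infty$, and let $K/\log n\to\infty$. Write $\tau_c$ for the smallest attainable cutoff above $1/2$ at which the graph is acyclic. Then*

$$\Big(\tau_c-\frac12\Big)\sqrt{\frac{6K}{\log n}}\longrightarrow1\quad\text{in probability}.$$

*There are deterministic cutoffs at which the graph is acyclic with probability tending to one and has $n^{5/3+o(1)}$ arcs in expectation. If also $K=o(\log^2n)$, then with probability tending to one all cycles of $G_{\tau_c-1/K}$ have length four.*

The proofs write each win count as a translation-invariant function on a torus plus a difference of vertex potentials. The potentials make individual arcs much more likely, but they cancel around a cycle. This explains why a graph with so many arcs can be acyclic. The nonconstant Fourier modes of the torus produce the differences between cycle lengths.

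## 4 NUMERICAL ILLUSTRATION AND SCOPE

The cutoff $2/3$ minimizes the limiting ranking error of Anonymous (2026) as $K\to\infty$. At this cutoff, evaluating equation 3 gives

$$I_4\approx0.171,\qquad I_\infty\approx0.173,\qquad I_3=\tfrac13\log2\approx0.231.$$

Thus the giant component is present, and cyclic triangles are absent, for $n$ between roughly $e^{0.173K}$ and $e^{0.231K}$. These statements are asymptotic. We ran no experiments and make no numerical prediction for $n=K=20$.

Our model shares each round's values across pairs. It describes repeated pointwise scoring, repeated listwise ranking, or a panel of transitive judges. The statistical model of Anonymous (2026) instead makes different pairs independent. In its zero-signal limit, a complete retained triangle is cyclic with probability $1/4$ at every cutoff. The separation between cycle lengths found here comes from transitivity within rounds. As in that paper's theory, we exclude ties.

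For unequal scores, we prove both sides of the triangle threshold, but only the existence side for longer cycles and the giant component. We do not know whether Theorem 1(c) holds for all regular scores.

## A PROOF OF THEOREM 1

We first compare the rate functions and bound the probability of a cyclic triangle. We then construct short cycles and connecting paths. We write "whp" for "with probability tending to one".

An increasing transformation of all values preserves the graph. We may therefore represent each model by a vector in $[0,1)^K$, viewed as a torus. For equal scores, these vectors can be taken independent and uniform.

Let $\{u\}$ be the fractional part of $u$. For scalars $x,y\in[0,1)$, we have $\mathbf 1\{x>y\}=\{y-x\}+x-y$. The win count of a vector $x$ against a vector $y$ is thus

$$N(x,y)=S(y-x)+g(x)-g(y),\qquad S(u)=\sum_{k}\{u_k\},\quad g(x)=\sum_kx_k.\tag{8}$$

For an arc $e$ from $x$ to $y$, write $N_e=N(x,y)$ and $S_e=S(y-x)$. Around a directed cycle, $\sum_eN_e=\sum_eS_e$. For independent uniform vectors, the differences along the edges of any forest are independent and uniform on the torus.

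**Lemma 4 (The cycle transform).** *Let $\Delta_L=L(\Lambda_L-\Lambda_\infty)$ and $\rho_j(t)=t/(t+2\pi\mathrm ij)$. For $t>0$,*

$$\Delta_L(t)=\log\sum_{j\in\mathbb Z}\rho_j(t)^L.\tag{9}$$

*As $t\to0$,*

$$\Delta_3(t)=-\frac{t^4}{240}+O(t^6),\qquad\Delta_4(t)=\frac{t^4}{720}+O(t^6),\qquad\sup_{L\ge5}|\Delta_L(t)|=O(t^6),\tag{10}$$

*and $\Delta_L'(t)=O(t^3)$ for each fixed $L$.*

*Proof.* The operator on $L^2[0,1)$ with kernel $e^{t\{y-x\}}$ is diagonal in the Fourier basis. Its eigenvalues are $\int_0^1e^{(t+2\pi\mathrm ij)u}du=e^{\Lambda_\infty(t)}\rho_j(t)$. By equation 8, the trace of its $L$th power is $\mathbb Ee^{tD_L}$. This proves equation 9.

For $j\ne0$, put $a=t/(2\pi j)$. The real parts of $\rho_j^3$, $\rho_j^4$ and $\rho_j^5$ are $-3a^4+O(a^6)$, $a^4+O(a^6)$ and $O(a^6)$. For $L\ge6$, we have $|\rho_j|^L\le a^6$. Since $\sum_{j\ne0}(2\pi j)^{-4}=1/720$, equation 10 follows. The derivative bound holds because $\Delta_L$ is analytic at zero. □

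**Lemma 5 (Order of the thresholds).** *For every $\tau\in(1/2,1)$, the infimum $I_*(\tau)$ is attained and equation 4 holds.*

*Proof.* Let $t>0$ maximize $H(s)=s\tau-\Lambda_\infty(s)$. Then $H''(t)<0$.

The variable $D_3$ is uniform on $\{1,2\}$. Hence $\Lambda_3(t)<\Lambda_\infty(t)$ is equivalent to Lazarević's inequality $x^3\cosh x<\sinh^3x$ at $x=t/2$. To check this inequality, compare the coefficients of $x^{2m+1}/(2m+1)!$:

$$(2m+1)(2m)(2m-1)\le(3^{2m+1}-3)/4.$$

Equality holds for $m=1,2$, and the inequality is strict for $m\ge3$. Therefore $I_3\ge t\tau-\Lambda_3(t)>I_\infty$.

Next write $\rho_1(s)=r(s)e^{-\mathrm i\omega(s)}$, where $0<r(s)<1$. By Dirichlet's approximation theorem, there are arbitrarily large $L$ with $\cos(L\omega(t))\ge3/4$. For such $L$, uniformly on $|s-t|\le L^{-2}$,

$$\cos(L\omega(s))\ge\tfrac12,\qquad r(s)^L\sim r(t)^L,\qquad\sum_{|j|\ge2}|\rho_j(s)|^L=o(r(t)^L).$$

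Thus $0<\Delta_L(s)\le3r(t)^L$ on this interval when $L$ is large.

The concave function $s\tau-\Lambda_L(s)=H(s)-\Delta_L(s)/L$ is at least $I_\infty-r(t)^L$ at $s=t$. It is at most $I_\infty-\Omega(L^{-4})$ at $s=t\pm L^{-2}$. Its maximum therefore lies inside the interval, where it is strictly below $H$. Hence $I_L<I_\infty$ for these $L$.

Finally, $I_L\ge I_\infty-\Delta_L(t)/L$, which tends to $I_\infty$. So the infimum is attained. It is positive because $\Lambda_L'(0)=1/2<\tau$ for each $L$. □

**Lemma 6 (Triangles under arbitrary scores).** *For any scores and any $K$,*

$$\mathbb P[1\to2\to3\to1]\le e^{-3KI_3(\tau)}.$$

*Proof.* Let $a_1,a_2,a_3$ be the probabilities of the orders $123,231,312$ in one round. Let $b_1,b_2,b_3$ be the probabilities of their respective reversals. With $v_i=e^{\theta_i}$, the order $ijk$ has probability $v_iv_j/[(v_1+v_2+v_3)(v_j+v_k)]$. Consequently $a_1a_2a_3=b_1b_2b_3$, and the numbers $r_i=\frac12\log(a_i/b_i)$ sum to zero.

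Let $d_i$ be the number of rounds with the $i$th order minus the number with its reversal. The margins of the three arcs are $d_1-d_2+d_3$, $d_1+d_2-d_3$ and $-d_1+d_2+d_3$. If the cycle is present, each margin is at least $(2\tau-1)K$. Averaging them in pairs gives $d_i\ge(2\tau-1)K$ for every $i$.

For $s\ge0$, set

$$s_i=\operatorname{arccosh}(\cosh s\cosh r_i)-r_i\ \ge\ \max\{0,s-r_i\}.$$

Then $\sum_is_i\ge3s$, so the cycle implies $\sum_is_id_i\ge3s(2\tau-1)K$. Moreover,

$$\mathbb Ee^{\sum_is_id_i}=\Big(\sum_i(a_i+b_i)\frac{\cosh(s_i+r_i)}{\cosh r_i}\Big)^K=(\cosh s)^K.$$

Markov's inequality bounds the probability by $\exp(-K[3s(2\tau-1)-\log\cosh s])$. The bracket equals $3(t\tau-\Lambda_3(t))$ at $t=2s$. Optimizing over $s$ proves the lemma. □

**Pools of uniform models.** A *pool* is a set of models whose vectors are independent and uniform, and independent of the other models. Regular scores supply large pools as follows.

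Fix $a\in J$ and $0<\varepsilon<\alpha/3$. Transform all values by the Gumbel distribution function with location $b=a+\varepsilon$. For $\theta\le b$, the ratio of the Gumbel densities with locations $\theta$ and $b$, at the point $v$, is

$$e^{\theta-b}\exp\big((e^b-e^\theta)e^{-v}\big)\ge e^{\theta-b}.$$

If $|\theta_i-a|\le\varepsilon$, each coordinate of model $i$ therefore has density at least $e^{-2\varepsilon}$. In particular, it is within total variation distance $2\varepsilon$ of uniform.

We can generate such a model's vector by first tossing a coin with success probability $e^{-2\varepsilon K}$. On success we draw a uniform vector, and otherwise we draw from the residual law. Conditional on the coins, the successes form a pool. By regularity and binomial concentration, its size is at least $e^{(\alpha-3\varepsilon)K}$ whp. This remains true if two prescribed models are set aside beforehand.

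**Lemma 7 (Finding a fixed subgraph).** *Let $\Gamma$ be an oriented graph on $\{1,\dots,v\}$, and let $f$ be a bounded probability density on $[0,1)^v$. Write $f_A$ for its marginals and $d_A=\int f_A\log f_A$. Suppose that $d_A<\beta|A|$ for every nonempty $A$. Suppose also that $K$ independent rounds drawn from $f$ retain all arcs of $\Gamma$ with probability $e^{-o(K)}$. Then a pool of size at least $e^{\beta K}$ contains a copy of $\Gamma$ whp.*

*Proof.* Choose $\gamma>0$ with $d_A+2\gamma<\beta|A|$ for all nonempty $A$. Let $F=f^{\otimes K}$. Let $\mathcal E$ be the event that all arcs of $\Gamma$ are retained and $F_A\le e^{K(d_A+\gamma)}$ for all nonempty $A$.

Under $F$, the variable $\log F_A$ is a sum of $K$ independent, identically distributed variables that have mean $d_A$ and are bounded above. By Chernoff's inequality, each density constraint fails with exponentially small probability. Thus $W=F\mathbf 1_{\mathcal E}$ satisfies $e^{-o(K)}\le\mathbb EW\le1$ under the uniform law.

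Take $v$ disjoint groups of size $m=\lfloor e^{\beta K}/v\rfloor$ from the pool. Let $\overline W$ average $W$ over all tuples with one model from each group. By construction, $\mathbb E[W\mid x_A]\le e^{K(d_A+\gamma)}$. Classifying pairs of tuples by the set $A$ of positions they share gives

$$\operatorname{Var}\overline W\le\sum_{A\ne\emptyset}m^{-|A|}\,\mathbb E\big[\mathbb E[W\mid x_A]^2\big]\le\sum_{A\ne\emptyset}m^{-|A|}e^{K(d_A+\gamma)}=O(e^{-\gamma K}).\tag{11}$$

Chebyshev's inequality gives $\overline W>0$ whp. □

For $\tau'\in(1/2,1)$, let $q_{\tau'}$ be the density on $[0,1)$ that is proportional to $e^{tu}$ and has mean $\tau'$. Its relative entropy with respect to the uniform law is $I_\infty(\tau')$.

**Lemma 8 (Connecting two models).** *Let $\eta>0$, $\tau'=\tau+4\eta<1$, and $\beta>I_\infty(\tau')$. Let $x$ and $y$ each have independent coordinates within total variation distance $\eta/2$ of uniform. Given an independent pool of size at least $e^{\beta K}$, whp there is a directed path from $x$ to $y$ through the pool. The convergence is uniform over the laws of $x$ and $y$.*

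*Proof.* Write $I=I_\infty(\tau')$ and $\gamma=(\beta-I)/3$. Fix an integer $M>1/\eta$, and split the rounds into $M$ blocks of nearly equal size. Fix an integer $\ell\ge2M$ with $(\ell/M-1)\gamma>I+\gamma$.

Define a random step $u^{(j)}$ on the torus as follows. Its coordinates in block $j\bmod M$ are independent and uniform. Its other coordinates are drawn independently from $q_{\tau'}$. These other coordinates are then conditioned to have sum at least $(\tau+2\eta)K$ and joint density at most $e^{K(I+\gamma)}$. Since $(1-1/M)\tau'>\tau+3\eta$, the conditioning event has probability tending to one. The density $f_j$ of the step has three properties:

1. $f_j\le Q:=2e^{K(I+\gamma)}$ for large $K$.
2. $S\ge(\tau+2\eta)K$ wherever $f_j>0$.
3. Any convolution of at least $M$ consecutive densities equals $1$, since every block receives an independent uniform shift.

Condition on $z_0=x$ and $z_\ell=y$. Set $W=\prod_{j=1}^\ell f_j(z_j-z_{j-1})$. Let $\overline W$ average $W$ over $z_1,\dots,z_{\ell-1}$ taken from disjoint groups of size $m=\lfloor e^{\beta K}/\ell\rfloor$ in the pool. Property 3 gives $\mathbb E\overline W=1$. Also, $Q/m\le e^{-\gamma K}$ for large $K$.

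We use the first inequality of equation 11. A nonempty set $A$ of interior positions cuts the path into $|A|+1$ segments. The function $\mathbb E[W\mid z_A]$ has mean one and is a product of convolution densities, one for each segment. Each factor is at most $Q$, and it equals $1$ if its segment has length at least $M$.

If some segment is that long, the term for $A$ is at most $(Q/m)^{|A|}\to0$. Otherwise $|A|\ge\ell/M-1$, and the term is at most $Q(Q/m)^{|A|}$. This also tends to zero, by the choice of $\ell$. Hence $\overline W\to1$ in probability, uniformly in $x$ and $y$.

It remains to control the potentials. Call $z$ *balanced* if $|g(z)-K/2|\le\eta K$. Under the probability density $W$, an interior point $z_j$ has marginal density

$$(f_1*\dots*f_j)(z-x)\,(f_{j+1}*\dots*f_\ell)(y-z).$$

Since $\ell\ge2M$, one of these factors equals $1$. So $z_j$ is distributed as $x$ plus independent steps, or as $y$ minus independent steps.

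Now average over $x$ and $y$, and remove the conditioning from the steps at a total variation cost of $o(1)$. The coordinates of $z_j$ become independent. Each is within distance $\eta/2$ of uniform, because adding an independent variable modulo one cannot increase this distance. By Hoeffding's inequality, $z_j$ is balanced whp. The same holds for $x$ and $y$.

Tuples with an unbalanced vertex thus contribute $o(1)$ to $\mathbb E\overline W$. So whp some tuple has $W>0$ and all its vertices balanced. By equation 8 and property 2, each of its consecutive pairs has $N\ge(\tau+2\eta)K-2\eta K=h$. □

*Proof of Theorem 1.* Lemma 5 gives equation 4.

(a) By Lemma 6, $\mathbb EZ_3\le n^3e^{-3KI_3}\to0$ when $\alpha<I_3$.

Now suppose that $\alpha>I_L(\tau)$. We choose a cyclically symmetric density $f$ on $[0,1)^L$ whose relative entropy $d$ is less than $L\alpha$.

- If $\tau<1-1/L$, take $\tau'\in(\tau,1-1/L)$ with $I_L(\tau')<\alpha$. Let $f\propto e^{tD_L}$, where $\Lambda_L'(t)=\tau'$. Then $d=LI_L(\tau')$. Each arc wins a round with probability $\tau'$, so the cycle is retained whp.
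- If $\tau=1-1/L$, let $f=(L-1)!\,\mathbf 1\{D_L=L-1\}$. Then $d=\log(L-1)!=LI_L(\tau)$. Each round opposes one uniformly chosen arc, and $L$ divides $K$. With probability at least $(K+1)^{-L}$, each arc is opposed exactly $K/L$ times and the cycle is retained.

We bound the marginal entropies by Shearer's argument. The chain rule gives $d=\sum_i\zeta_i$, where $\zeta_i$ is the conditional relative entropy of $x_i$ given $x_1,\dots,x_{i-1}$. Conditioning on fewer variables cannot increase this quantity, by convexity. So $d_A\le\sum_{i\in A}\zeta_i$. Averaging over the rotations of $A$ gives $d_A\le|A|d/L$. Lemma 7 now applies to a pool with $\beta=\alpha-3\varepsilon>d/L$.

(b) Choose $\eta>0$ with $\tau'=\tau+4\eta<1$ and $I_\infty(\tau')<\alpha$. Then choose $0<\varepsilon\le\eta/4$ with $\alpha-3\varepsilon>I_\infty(\tau')$. For fixed $a\in J$, Lemma 8 and the pool construction show that any two models with scores within $\varepsilon$ of $a$ are mutually reachable whp, uniformly over the pair.

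Cover $J$ by a finite grid of mesh at most $\varepsilon/2$. For each grid point, select a model whose score is within $\varepsilon/2$ of it. Consecutive selected models are mutually reachable whp. Any prescribed model is whp mutually reachable with the model selected at its nearest grid point. Thus each model lies outside the component of the first selected model with probability $o(1)$, uniformly. Markov's inequality gives the size of this component.

For a transitive triangle, apply Lemma 7 with $f(x_1,x_2,x_3)=q_{\tau'}(x_1)q_{\tau'}(1-x_3)$. The events $x_1>x_2$ and $x_2>x_3$ have probability $\tau'$. The event $x_1>x_3$ has probability at least $\tau'$, since $x_3$ is stochastically smaller than a uniform variable. Also, $d_A\le|A|I_\infty(\tau')$.

(c) A specified $L$-cycle requires $\sum_eN_e\ge Lh$. By Chernoff's inequality, it has probability at most $e^{-KLI_L}$. Hence

$$\mathbb EZ_L\le\big(ne^{-KI_L}\big)^L.\tag{12}$$

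This proves the first claim. Summing over $L$ with $I_L\ge I_*$ proves the second.

For the third claim, the cycle requires $\sum_eS_e\ge Lh$. After the smallest term is deleted, the others sum to at least $(L-1)h$. For each fixed choice of the deleted arc, this sum consists of $(L-1)K$ independent uniform variables. The cycle therefore has probability at most $Le^{-(L-1)KI_\infty}$. When $\alpha<I_\infty$, the expected number of models on cycles is at most

$$n\sum_{L\ge3}L\big(ne^{-KI_\infty}\big)^{L-1}=o(n).\qquad\square$$

## B PROOFS OF THEOREM 2 AND COROLLARY 3

Throughout this appendix, the vectors are independent and uniform. Assume the hypotheses of Theorem 2. Write

$$\delta=\tau-\tfrac12,\qquad b=\delta\sqrt{24\pi K},\qquad\kappa_n=(\log n)^2/K.$$

Since $1\le D_4\le3$, Hoeffding's lemma gives $I_4\ge2\delta^2$. The assumption $c_n(\tau)\to c$ then forces $K\delta^2=O(\log n)$, so $\delta\to0$. By equation 10, both $\Lambda_4(s)$ and $\Lambda_\infty(s)$ equal $s/2+s^2/24+O(s^4)$. Hence $I_4\sim6\delta^2$, and equation 5 gives $6K\delta^2\sim\log n$.

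Define $t$ and $t_4$ by $\Lambda_\infty'(t)=\Lambda_4'(t_4)=\tau$. Then

$$t\sim t_4\sim12\delta\to0,\qquad Kt^2\sim24\log n,\qquad Kt^4\sim576\kappa_n,\qquad b\asymp\sqrt{\log n}.\tag{13}$$

Evaluating each supremum in equation 3 at the other's maximizer gives $\Delta_4(t_4)/4\le I_\infty-I_4\le\Delta_4(t)/4$. With $p=e^{-KI_\infty}/b$, it follows that

$$K(I_\infty-I_4)\sim\kappa_n/5,\qquad np\to c_0:=ce^{-\kappa/5}.\tag{14}$$

The next lemma is the source of the golden ratio.

**Lemma 9 (A local limit on a cycle).** *Fix any orientation of the cycle of length $L\ge3$. Draw $K$ independent rounds from a density on $[0,1)^L$ that converges uniformly to $1$. Suppose that $\mathbb EN_e=h+o(\sqrt K)$ for every arc $e$. If $s\sim t$, then*

$$\mathbb E\prod_ee^{-s(N_e-h)}\mathbf 1\{N_e\ge h\}\sim\frac{b^{-L}}{\varphi^L-\varphi^{-L}}.$$

*Proof.* Consider the vector of arc indicators in one round. Under the uniform law and the cyclic orientation, each entry has variance $1/4$. Adjacent entries have covariance $1/6-1/4=-1/12$, and all other covariances vanish. Reversing an arc changes the signs of one row and one column. The limiting covariance matrix $\Sigma$ therefore satisfies

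$$12^L\det\Sigma=\prod_{j=0}^{L-1}\Big(3-2\cos\frac{2\pi j}{L}\Big)=\prod_{j=0}^{L-1}\big|\varphi-\varphi^{-1}e^{2\pi\mathrm ij/L}\big|^2=(\varphi^L-\varphi^{-L})^2.$$

For each arc, there are two orders whose indicator vectors differ only on that arc: place its endpoints consecutively and exchange them. Both orders have probability bounded away from zero. The characteristic function of one round is therefore at most $e^{-a\|\omega\|^2}$ in modulus on $[-\pi,\pi]^L$, for a constant $a>0$ and all large $K$. Fourier inversion and dominated convergence give, uniformly in $z\in\mathbb Z^L$,

$$K^{L/2}\,\mathbb P[(N_e)_e=z]=\psi_\Sigma\Big(\frac{z-(\mathbb EN_e)_e}{\sqrt K}\Big)+o(1),$$

where $\psi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

The weights $\prod_ee^{-s(z_e-h)}\mathbf 1\{z_e\ge h\}$ have total mass $(1-e^{-s})^{-L}\sim s^{-L}$. After normalization, they concentrate where $z_e-h=o(\sqrt K)$, since $s\sqrt K\to\infty$. The expectation is thus asymptotic to $s^{-L}(2\pi K)^{-L/2}(\det\Sigma)^{-1/2}$. Finally, $s\sqrt{2\pi K/12}\sim b$. □

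Let $P_L$ be the probability of a specified directed $L$-cycle. For fixed $L$, we have $\mathbb EZ_L\sim n^LP_L/L$. Tilting each round by $e^{sD_L}$ gives

$$P_L=e^{-KL(s\tau-\Lambda_L(s))}\;\mathbb E_s\prod_ee^{-s(N_e-h)}\mathbf 1\{N_e\ge h\},\qquad\mathbb E_sN_e=K\Lambda_L'(s).\tag{15}$$

**Lemma 10 (Expected cycle counts).** *For each fixed $L$, we have $\mathbb EZ_L\to\mu_L$. If $c_0<\varphi$, then*

$$\lim_{L_0\to\infty}\limsup_{n\to\infty}\sum_{L>L_0}\mathbb EZ_L=0.\tag{16}$$

*Proof.* For $L=4$, use equation 15 with $s=t_4$. Lemma 9 gives $n^4P_4\sim c^4/(\varphi^4-\varphi^{-4})$, as required. For the remaining claims, we may pass to a subsequence on which one of two cases holds.

**Case 1: $K<(\log n)^{7/4}$.** Here $\kappa_n>(\log n)^{1/4}$, so $\kappa=\infty$. By equation 10, uniformly over $L\ne4$,

$$I_L\ge I_\infty-\Delta_L(t)/L\ge I_\infty-O(t^6).$$

Since $Kt^6=o(\kappa_n)$, equation 14 gives $K(I_L-I_4)\ge\kappa_n/6$ for large $n$. Hence $ne^{-KI_L}\le c_n(\tau)\,b\,e^{-\kappa_n/6}\to0$, uniformly over $L\ne4$. Equation 12 gives $\sum_{L\ne4}\mathbb EZ_L\to0$.

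**Case 2: $K\ge(\log n)^{7/4}$.** Now $Kt^6\to0$. Use equation 15 with $s=t$. By Lemma 4, $\mathbb E_tN_e=h+O(Kt^3)=h+o(\sqrt K)$. Lemma 9 gives

$$n^LP_L\sim\frac{(np)^Le^{K\Delta_L(t)}}{\varphi^L-\varphi^{-L}}.$$

We have $K\Delta_3(t)\sim-12\kappa_n/5$, and $K\Delta_L(t)\to0$ for $L\ge5$. Together with equation 14, this gives the means in equation 6.

To control long cycles in this case, let $T$ be the operator on $L^2([0,1)^K)$ with kernel

$$T(x,y)=\mathbf 1\{N(x,y)\ge h\}\,e^{-t(g(x)-g(y))}.$$

The potentials cancel around a directed cycle, so $P_L=\operatorname{Tr}T^L$. Fix $M\ge3$. Hölder's inequality and monotonicity for Schatten norms (Simon, 2005) give

$$P_L\le\|T\|_L^L\le\|T\|_{2M}^L\quad(L\ge2M),\qquad\text{where }\|T\|_{2M}^{2M}=\operatorname{Tr}(TT^*)^M.\tag{17}$$

The last trace integrates a product of kernels over the $2M$-cycle with alternating orientation. By equation 8, the factor for an arc $e$ is

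$$e^{-th}\,e^{tS_e}\,e^{-t(N_e-h)}\mathbf 1\{N_e\ge h\}.$$

Tilt each round by $\exp(t\sum_eu_e)$, where $u_e$ is the fractional difference along $e$. The Fourier diagonalization in Lemma 4 gives the normalizing constant

$$e^{2M\Lambda_\infty(t)}\sum_j|\rho_j(t)|^{2M}=e^{2M\Lambda_\infty(t)}\big(1+O(t^{2M})\big).$$

The symmetries of the alternating cycle act transitively on its arcs. Differentiating the logarithm of the left side therefore shows that each $u_e$ has tilted mean $\tau+O(t^{2M-1})$. The tilted law is invariant under a common translation, so each vertex remains uniform. By equation 8, each $N_e$ has tilted mean $h+O(Kt^{2M-1})=h+o(\sqrt K)$. Since $Kt^{2M}\to0$, Lemma 9 yields

$$\|T\|_{2M}^{2M}\sim\frac{p^{2M}}{\varphi^{2M}-\varphi^{-2M}}.$$

Thus $n\|T\|_{2M}\to c_0(\varphi^{2M}-\varphi^{-2M})^{-1/(2M)}$. If $c_0<\varphi$, this limit is below one for large $M$. Equation 17 gives $\mathbb EZ_L\le(n\|T\|_{2M})^L$ for all $L\ge2M$, which proves equation 16. □

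*Proof of Theorem 2.* If $\mu_L=0$, then $Z_L=0$ whp by Lemma 10. Consider the lengths with $\mu_L>0$. We first remove vertices with atypical potentials, and then compute factorial moments.

Put $R=\sqrt K(\log n)^{1/4}$. Call a vertex *typical* if $|g(x)-K/2|\le R$. By Hoeffding's inequality, a vertex is atypical with probability at most $2e^{-2\sqrt{\log n}}$.

On a specified cycle, $\sum_eN_e=\sum_eS_e$ depends only on differences on the torus. It is therefore independent of any single vertex. The exponential factor in equation 15 is a Chernoff bound for $\mathbb P[\sum_eN_e\ge Lh]$. With the tilt used in Lemma 10, this factor is $O(b^LP_L)=O(b^Ln^{-L})$. So the expected number of $L$-cycles with an atypical vertex is

$$O\big(b^Le^{-2\sqrt{\log n}}\big)=o(1).$$

It suffices to count cycles whose vertices are all typical. A joint factorial moment of these counts is a sum over tuples of distinct cycles. Vertex-disjoint cycles are independent, so their contribution converges to the corresponding product of the $\mu_L$.

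For any other tuple, let $(U,E)$ be the union of its cycles. Every vertex of this graph has an outgoing arc. Some vertex has two, because distinct cycles that meet must diverge. Hence $|E|\ge|U|+1$. If $E$ contains opposite arcs, the tuple has probability zero.

Otherwise, the fractional differences $(u_e)_{e\in E}$ in one round are uniform and pairwise independent. Their sum is bounded and has variance $|E|/12$, so

$$\log\mathbb E\exp\Big(t\sum_{e\in E}(u_e-\tfrac12)\Big)=\frac{|E|t^2}{24}+O(t^3).$$

If all arcs are retained and all vertices are typical, equation 8 gives $S_e-K/2\ge K\delta-2R$ for every $e\in E$. By Chernoff's inequality, this has probability at most

$$\exp\Big(-|E|\Big[tK\delta-2tR-\frac{Kt^2}{24}\Big]+O(Kt^3)\Big)=n^{-|E|+o(1)}.$$

Here we used equation 13, which gives $tK\delta\sim2\log n$ and $tR=o(\log n)$. There are finitely many types of union, each with $O(n^{|U|})$ placements. Their total contribution is at most $n^{-1+o(1)}$. The method of moments gives the joint Poisson limit.

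If $c_0<\varphi$, equation 16 extends the limit from finitely many lengths to the event of acyclicity. If $c_0\ge\varphi$, then $\sum_L\mu_L=\infty$. In that case the limiting upper bound $\exp(-\sum_{L\le L_0}\mu_L)$ on the probability of acyclicity tends to zero as $L_0\to\infty$. Finally, if $\kappa=\infty$, then $c_0=0$, and Lemma 10 gives $\sum_{L\ne4}\mathbb EZ_L\to0$. □

*Proof of Corollary 3.* By passing to subsequences, we may assume that $\kappa_n$ converges in $[0,\infty]$. Put $\delta_0=\sqrt{(\log n)/(6K)}$. For fixed $\varepsilon\in(0,1)$, the function $c_n$ tends to infinity at $\delta=(1-\varepsilon)\delta_0$ and to zero at $\delta=(1+\varepsilon)\delta_0$. Between these points, its values at consecutive attainable cutoffs have ratio tending to one, because $I_4'\to0$ and $K\delta\to\infty$. Hence every $c\in(0,\infty)$ is the limit along some attainable cutoffs, and these satisfy $\delta\sim\delta_0$.

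The limiting probability of acyclicity in Theorem 2 tends to one as $c\to0$ and to zero as $c\to\infty$. Acyclicity is monotone in the cutoff, so $(\tau_c-1/2)/\delta_0\to1$ in probability.

We can therefore choose deterministic cutoffs with $\delta\sim\delta_0$ at which the graph is acyclic whp. By the binomial moderate deviation estimate, each pair is then retained with probability $\exp(-(2+o(1))K\delta^2)=n^{-1/3+o(1)}$. This gives the expected number of arcs.

Finally, suppose that $\kappa=\infty$, and take cutoffs with $c_n(\tau)\to c$. With probability tending to $1-\exp(-c^4/(12\sqrt5))$, the graph $G_\tau$ has a cycle and all its cycles have length four. On this event $\tau_c-1/K\ge\tau$, so all cycles of $G_{\tau_c-1/K}$ have length four. Letting $c\to\infty$ completes the proof. □
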